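\documentclass[11pt, a4paper]{article}

\title{Optimal relaxation parameters\\of SSOR inner iterations\\for rank-deficient least squares problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\arcosh}{arcosh}
\newcommand{\T}{\mathsf{T}}
\newcommand{\bA}{\mathbf{A}} \newcommand{\bB}{\mathbf{B}} \newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}} \newcommand{\bH}{\mathbf{H}} \newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}} \newcommand{\bL}{\mathbf{L}} \newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}} \newcommand{\bQ}{\mathbf{Q}} \newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}} \newcommand{\bU}{\mathbf{U}} \newcommand{\bV}{\mathbf{V}}
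\newcommand{\bW}{\mathbf{W}} \newcommand{\bX}{\mathbf{X}} \newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\be}{\mathbf{e}} \newcommand{\bs}{\mathbf{s}} \newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}} \newcommand{\bw}{\mathbf{w}} \newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\begin{document}
\maketitle

\begin{abstract}
The symmetric successive overrelaxation (SSOR) method serves as inner-iteration preconditioning for symmetric and positive semidefinite linear systems with positive diagonal entries.
Call a relaxation parameter optimal if it minimizes the convergence factor of SSOR.
It is classical that a definite matrix has exactly one optimal parameter.
We show that a matrix of nullity $d$ has at most $d+1$, and that every set of $d+1$ points in $(0,2)$ is the set of optimal parameters of some matrix of nullity $d$.
The same sets occur as the sets of minimizers of the preconditioned condition number, for any fixed number of inner iterations.
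For matrices of order $n \geq 2$, every optimal parameter satisfies $|\omega - 1| \leq \tan (\pi/4 - \pi/(2n))$, and this bound is sharp even for definite matrices.
We also characterize, up to scaling and locally uniform limits, all possible curves of the convergence rate against the parameter.
These results are applied to least squares and minimum-norm solution problems.

\smallskip
\noindent \textbf{Keywords:} Rank-deficient least squares problems, Inner-iteration preconditioning, SSOR method, Optimal relaxation parameter.

\noindent \textbf{AMS subject classifications:} 65F08, 65F10, 65F20.
\end{abstract}

\section{Introduction.}
Consider a consistent linear system
\begin{align}
	\bA \bx = \mathbf{b},
	\label{eq:LS}
\end{align}
where $\bA \in \mathbb{R}^{n \times n}$, $n \geq 2$, is symmetric and positive semidefinite (SPSD) and has positive diagonal entries.
We call such a matrix \emph{admissible}, and denote its rank by $r$ and its nullity by $d = n - r$.
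The normal equations of a least squares problem without zero columns are of this type.

Write $\bA = \bL + \bD + \bL^\T$ with $\bD$ diagonal and $\bL$ strictly lower triangular.
The symmetric successive overrelaxation (SSOR) method \cite{Sheldon1955} with the relaxation parameter $\omega \in (0,2)$ is given by the splitting $\bA = \bM - \bN$, where
\begin{align*}
	\bM = \omega^{-1} (2-\omega)^{-1} (\bD + \omega \bL) \bD^{-1} (\bD + \omega \bL^\T).
\end{align*}
Its iteration matrix $\bH = \bM^{-1} \bN$ has $d$ eigenvalues equal to $1$ and $r$ eigenvalues in $[0,1)$.
Let $\nu$ and $\delta$ be the largest and the smallest of the latter.
Then, $\nu$ is the convergence factor, or pseudo spectral radius, of SSOR.
If $\ell$ steps of SSOR are used as inner iterations \cite{Adams1985, MorikuniHayami2013, MorikuniHayami2015}, the preconditioned matrix is $\bI - \bH^\ell$, and the ratio of its extreme positive eigenvalues is
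\begin{align*}
	\kappa^{(\ell)} = (1 - \delta^\ell) / (1 - \nu^\ell).
\end{align*}
Morikuni \cite{Morikuni2015} gave ranges of $\omega$ in which the preconditioning matrix is definite, showed that the preconditioned conjugate gradient (CG) and minimal residual (MINRES) methods solve \eqref{eq:LS} even if $\bA$ is singular, and bounded their convergence in terms of $\nu$ and $\kappa^{(\ell)}$.
It remains to choose $\omega$.
We call $\omega$ \emph{optimal} if it minimizes $\nu$ over $(0,2)$.

In the symmetric and positive definite (SPD) case, the dependence of $\nu$ on $\omega$ was analyzed by Habetler and Wachspress \cite{HabetlerWachspress1961}: $\nu$ is unimodal, and the optimal parameter is unique.
See \cite{Young1971, AxelssonBarker1984} for estimates of a good parameter from spectral information.
In practice, the parameter is selected by trying several values \cite{MorikuniHayami2013}, and unimodality is useful in such a search.
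For instance, it is exploited in \cite{KhodakChowBalcanTalwalkar2024} to tune SOR for consistently ordered SPD matrices.

In the singular case, the convergence of SSOR is well known \cite{Keller1965, BjorckElfving1979}.
For the closely related Kaczmarz method, see \cite{OswaldZhou2015, YuDiakonikolas2026} for bounds of the convergence factor and \cite{HansenHochstenbach2026} for spectral properties.
To our knowledge, it has not been asked whether the optimal parameter remains unique.
It does not, as the normal equations with
\begin{align}
	A = \begin{bmatrix} 1 & 1 & 1 & 1 & 0 & 0 \\ 0 & 0 & 1 & 1 & 1 & 1 \end{bmatrix}
	\label{eq:example}
\end{align}
show (Remark~\ref{rem:example}).
Hence, we ask which sets can be the set of optimal parameters.

In this paper, we answer this question for each nullity.
\begin{enumerate}
	\item A nonempty subset of $(0,2)$ is the set of optimal parameters of an admissible matrix of nullity at most $d$ if and only if it has at most $d+1$ points (Theorems~\ref{th:count} and \ref{th:any}).
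	Every nonempty finite subset also occurs for a matrix of rank two, and as the set of minimizers of $\kappa^{(\ell)}$ for any fixed $\ell$.
	\item The optimal parameters of an admissible matrix of order $n$ satisfy $|\omega - 1| \leq \tan(\pi/4 - \pi/(2n))$.
	Every interior point of this interval is optimal for some SPD matrix of order $n$ (Theorems~\ref{th:location} and \ref{th:sharp}).
	\item Up to scaling and locally uniform limits, the possible curves $(1-\nu)/(1+\nu)$ are characterized by a single concavity condition (Theorem~\ref{th:shape}).
	Each of them is also approximately reproduced by the worst-case iteration counts of preconditioned CG on a given compact range of $\omega$ (Theorem~\ref{th:CGLS}).
\end{enumerate}
The second result appears to be new also in the SPD case.
The existence statements are in the spirit of the theorem on prescribed GMRES convergence curves \cite{GreenbaumPtakStrakos1996}.

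Section~\ref{sec:symm} proves these results for \eqref{eq:LS} and derives their consequences for parameter tuning.
Sections~\ref{sec:LS} and \ref{sec:minnorm} apply them to least squares problems and minimum-norm solution problems, respectively, and Section~\ref{sec:conc} contains concluding remarks.

\section{Relaxation parameters for symmetric linear systems.} \label{sec:symm}
Let $\bA$ be admissible.
We regard $\nu$, $\delta$, and $\kappa^{(\ell)}$ as functions of any one of the equivalent variables
\begin{align*}
	\omega \in (0,2), \qquad \tau = \frac{2-\omega}{\omega} \in (0, \infty), \qquad z = 1 - \omega = \frac{\tau - 1}{\tau + 1} \in (-1,1).
\end{align*}
Let $\bB = \bD + 2 \bL$, so that $\bB + \bB^\T = 2 \bA$.
As in the alternating-triangular method \cite{SamarskiiNikolaev1989}, we write
\begin{align*}
	\bM = \frac{1}{4\tau} (\tau \bD + \bB) \bD^{-1} (\tau \bD + \bB)^\T, \qquad
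	\bN = \frac{1}{4\tau} (\tau \bD - \bB) \bD^{-1} (\tau \bD - \bB)^\T.
\end{align*}
Thus, $\bN$ is SPSD, $\bN$ is SPD for $\tau \neq 1$, and $\det \bH = z^{2n}$.
Moreover,
\begin{align}
	\bW = \bM + \bN = \frac{1}{2\tau} \left( \tau^2 \bD + \bB \bD^{-1} \bB^\T \right)
	\label{eq:W}
\end{align}
is SPD.
Hence, the inner-iteration preconditioning matrix is SPD for all $\omega \in (0,2)$ and all $\ell$ \cite[Section~2.2]{Morikuni2015}.

The equation $\bN \bx = \lambda \bM \bx$ is equivalent to $\bA \bx = \mu \bW \bx$ with $\mu = (1-\lambda)/(1+\lambda)$.
Let $\bA = \bR^\T \bR$ with $\bR \in \mathbb{R}^{r \times n}$.
Then, the $r$ positive values of $\mu$ are the eigenvalues of $\bG = \bR \bW^{-1} \bR^\T$.
They lie in $(0,1]$, are less than $1$ for $\tau \neq 1$, and tend to $0$ as $\tau \to 0$ and as $\tau \to \infty$.
Since $\bG$ is symmetric and analytic in $\tau$, Rellich's theorem \cite[Chapter~II, Section~6]{Kato1995} allows us to label them as analytic functions $\mu_1(\tau), \dots, \mu_r(\tau)$ on $(0,\infty)$ with analytic unit eigenvectors.
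Define
\begin{align*}
	g = \frac{1-\nu}{1+\nu} = \min_k \mu_k, \qquad g^{(\ell)} = \frac{1}{2 \ell \kappa^{(\ell)}}.
\end{align*}
The optimal parameters are the maximizers of $g$, and at least one exists.
Replacing $\bA$ by $\bD^{-\frac12} \bA \bD^{-\frac12}$ does not change the $\mu_k$, so we may assume $\bD = \bI$ when convenient.

\subsection{Location of optimal parameters.}
We first show that the roles of $\omega$ and $2 - \omega$ can be exchanged.

\begin{lemma} \label{lm:dual}
Let $\bD = \bI$.
Then, $\hat{\bA} = \bB^{-1} \bA \bB^{-\T}$ is admissible, and the values $\mu_k$ of $\hat{\bA}$ at $1/\tau$ are those of $\bA$ at $\tau$.
\end{lemma}
\begin{proof}
We have $2 \hat{\bA} = \bB^{-1} + \bB^{-\T}$, and $\bB^{-1}$ is unit lower triangular.
Hence, $\hat{\bA}$ has unit diagonal and $\hat{\bB} = \bB^{-1}$.
From \eqref{eq:W}, $\hat{\bW}(1/\tau) = \bB^{-1} \bW(\tau) \bB^{-\T}$, so the two pencils are congruent.
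\end{proof}

The next lemma rests on the fact that compression cannot increase the argument of the determinant of a matrix with positive definite imaginary part (cf.\ \cite{FurtadoJohnson2001}).

\begin{lemma} \label{lm:compress}
Let $\bB \in \mathbb{R}^{n \times n}$ be unit lower triangular with $\bB + \bB^\T$ SPSD, and let $\bV \in \mathbb{R}^{n \times 2}$ have orthonormal columns.
Then, $\det (\bV^\T \bB \bV) \leq \cot^2 (\pi / (2n))$.
\end{lemma}
\begin{proof}
Extend $\bV$ to an orthogonal matrix $\bQ$.
For $\varepsilon > 0$, let $\bS_k$ be the leading $k \times k$ block of $\bQ^\T (\bB + \varepsilon \bI) \bQ$.
Its symmetric part is SPD.
Hence, for $t > 0$, the matrix $\bZ_k = \bI + \mathrm{i} t \bS_k$ satisfies $\operatorname{Im} (\bu^* \bZ_k \bu) > 0$ for all complex $\bu \neq \mathbf{0}$, and is nonsingular.

Let $\rho_k = \det \bZ_k / \det \bZ_{k-1}$, where $\det \bZ_0 = 1$.
The last column $\bu$ of $\rho_k \bZ_k^{-1}$ has the last entry $1$, so $\rho_k = \bu^* \bZ_k \bu$.
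Therefore, $\arg \rho_k \in (0, \pi)$ is continuous in $t$, and it tends to $0$ as $t \to 0$.
Since $\rho_1 \cdots \rho_n = [1 + \mathrm{i} (1+\varepsilon) t]^n$, continuity gives
\begin{align*}
	\sum_{k=1}^n \arg \rho_k = n \arctan [(1+\varepsilon) t].
\end{align*}
On the other hand, $\rho_1 \rho_2 = 1 - t^2 \det \bS_2 + \mathrm{i} t \operatorname{tr} \bS_2$, where $\det \bS_2$ and $\operatorname{tr} \bS_2$ are positive.
For $t = (\det \bS_2)^{-\frac12}$, we obtain $\pi/2 = \arg \rho_1 + \arg \rho_2 \leq n \arctan [(1+\varepsilon) t]$.
This means $\det \bS_2 \leq (1+\varepsilon)^2 \cot^2 (\pi/(2n))$.
Letting $\varepsilon \to 0$ completes the proof.
\end{proof}

\begin{theorem} \label{th:location}
Let $\bA$ be admissible of order $n$.
Then, every $\mu_k$ is strictly increasing for $\tau < \tan (\pi/(2n))$ and strictly decreasing for $\tau > \cot (\pi/(2n))$.
In particular, every optimal parameter satisfies
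\begin{align}
	|\omega - 1| \leq \tan \left( \frac{\pi}{4} - \frac{\pi}{2n} \right).
	\label{eq:interval}
\end{align}
\end{theorem}
\begin{proof}
Let $\bD = \bI$, and assume $\mu_k'(\tau) = 0$ for some $\tau > 1$.
Put $\mu = \mu_k(\tau) \in (0,1)$.
If $\bv$ is the corresponding unit eigenvector of $\bG$, then $\bx = \bW^{-1} \bR^\T \bv \neq \mathbf{0}$ satisfies $\bA \bx = \mu \bW \bx$ and
\begin{align*}
	0 = \bv^\T \bG' \bv = - \bx^\T \bW' \bx = \left( \| \bB^\T \bx \|_2^2 - \tau^2 \| \bx \|_2^2 \right) / (2 \tau^2).
\end{align*}
Hence, we may scale $\bx$ so that both $\bx$ and $\by = \tau^{-1} \bB^\T \bx$ are unit vectors.
With $\bu = \bx - \mu \by$, the equation $\bA \bx = \mu \bW \bx$ reads
\begin{align*}
	\bB \bu = \tau (\mu \bx - \by).
\end{align*}
Multiplying by $\bx^\T$ and using $\bx^\T \bB = \tau \by^\T$, we have $\bx^\T \by - \mu = \mu - \bx^\T \by$, i.e., $\bx^\T \by = \mu$.
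It follows that $\by^\T \bu = 0$ and $\bx^\T \bu = \bu^\T \bu = 1 - \mu^2$.
Consequently,
\begin{align*}
	\bx^\T \bB \bx = \tau \mu, \qquad \bx^\T \bB \bu = 0, \qquad \bu^\T \bB \bu = \tau \mu (1 - \mu^2).
\end{align*}
Thus, $\bU = [\bx, \bu]$ satisfies $\det (\bU^\T \bU) = \mu^2 (1-\mu^2) > 0$ and $\det (\bU^\T \bB \bU) = \tau^2 \mu^2 (1-\mu^2)$.
Orthonormalizing $\bU$ gives $\bV$ with $\det (\bV^\T \bB \bV) = \tau^2$, and Lemma~\ref{lm:compress} gives $\tau \leq \cot (\pi/(2n))$.

Therefore, $\mu_k'$ has no zero for $\tau > \cot (\pi/(2n))$.
It is negative there because $\mu_k$ is positive and tends to $0$.
The statement for small $\tau$ follows from Lemma~\ref{lm:dual}.
Finally, $\tan (\pi/(2n)) \leq \tau \leq \cot (\pi/(2n))$ is equivalent to \eqref{eq:interval}.
\end{proof}

\subsection{Number of optimal parameters.}
The following theorem bounds the number of separate ranges of $\omega$ in which a given convergence factor is achieved.

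\begin{theorem} \label{th:count}
Let $\bA$ be admissible with nullity $d$.
Then, for every $\gamma \in [0,1)$, the set $\{ \omega : \nu \leq \gamma \}$ is a union of at most $d+1$ compact intervals, which may be single points.
Moreover, $\bA$ has at most $d+1$ optimal parameters.
\end{theorem}
\begin{proof}
Let $\bD = \bI$ and $\mu_0 = (1-\gamma)/(1+\gamma)$.
The function
\begin{align*}
	\chi(\tau) = \det \left( \tau^2 \bI - 2 \tau \mu_0^{-1} \bA + \bB \bB^\T \right) = \det (2 \tau \bW) \prod_{k=1}^r \left( 1 - \frac{\mu_k(\tau)}{\mu_0} \right)
\end{align*}
is a monic polynomial of degree $2n$.
Hence, the $r$ functions $\mu_k - \mu_0$ have at most $2n$ zeros in total, counted with multiplicity.
The set $S_k = \{ \tau : \mu_k \geq \mu_0 \}$ is compact, and each of its components contributes at least two zeros: either two endpoints or an isolated point, which is a multiple zero.

Assume that $S = \{ \tau : \nu \leq \gamma \} = \bigcap_k S_k$ has $c \geq 1$ components.
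Take a point in each of the $c-1$ gaps of $S$, and assign it to an index $k$ such that $S_k$ does not contain it.
If $c_k$ points are assigned to $k$, then $S_k \supset S$ has at least $c_k + 1$ components.
Therefore, $2n \geq \sum_{k=1}^r 2 (c_k + 1) = 2 (c - 1 + r)$, i.e., $c \leq d + 1$.

For $\gamma = \min \nu$, every point of $S$ is a zero of $\chi$, so the components of $S$ are single points.
\end{proof}

\begin{remark} \label{rem:SPD}
For $d = 0$, we recover the unimodality of $\nu$ \cite{HabetlerWachspress1961}.
In this case, the sublevel sets of $\kappa^{(1)}$ are also intervals.
Indeed, $\bx^\T \bM \bx / \bx^\T \bA \bx = a_{\bx} \tau + 1/2 + b_{\bx} / \tau$ with $a_{\bx}$ and $b_{\bx}$ independent of $\tau$.
Thus, for $\gamma \geq 1$, we have $\kappa^{(1)} \leq \gamma$ if and only if $(a_{\bx} - \gamma a_{\by}) \tau + (b_{\bx} - \gamma b_{\by}) / \tau \leq (\gamma - 1)/2$ for all $\bx, \by \neq \mathbf{0}$.
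The left-hand side is convex, monotone, or nonpositive, so each of these inequalities defines an interval.
\end{remark}

\subsection{Perturbations of a rank-one matrix.} \label{sec:perturb}
To construct matrices with prescribed optimal parameters, we perturb $\bA_0 = \be \be^\T$, where $\be = [1, \dots, 1]^\T \in \mathbb{R}^n$.
Denote the matrices $\bB$ and $\bW$ of $\bA_0$ by $\bB_0$ and $\bW_0$.
Let the columns of $[\bX, \bY]$ be an orthonormal basis of $\be^\perp$, where $\bX$ has $p \geq 1$ columns and $\bY$ may be empty.
For $\mathbf{0} \neq \bw \in \mathbb{R}^p$ and $\eta > 0$, define
\begin{align}
	\bA_\eta = \be \be^\T + \eta \bY \bY^\T + \eta^2 \bX \bw \bw^\T \bX^\T, \qquad f(\tau) = \bw^\T (\bX^\T \bW_0 \bX)^{-1} \bw.
	\label{eq:Aeta}
\end{align}
The matrix $\bA_\eta$ is admissible and has nullity $p - 1$.

\begin{lemma} \label{lm:perturb}
Fix $n$, $p$, $\ell$, and a compact interval $J \subset (0,\infty)$.
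As $\eta \to 0$, the functions associated with $\bA_\eta$ satisfy
\begin{align}
	g / \eta^2 \to f, \qquad \delta \to z^{2n}, \qquad g^{(\ell)} / \eta^2 \to f / (1 - z^{2 n \ell})
	\label{eq:limits}
\end{align}
uniformly on $J$, together with their derivatives in $\tau$.
For small $\eta$, these functions and derivatives depend continuously on $(\bX, \bY, \bw)$, and
\begin{align}
	g / \eta^2 \leq 2 f, \qquad g^{(\ell)} / \eta^2 \leq 8 f / (1 - z^{2n}) \qquad \text{for all } \tau > 0.
	\label{eq:global}
\end{align}
All statements are uniform in $\bX$, $\bY$, and $\bw$ in a compact subset of $\mathbb{R}^p \setminus \{ \mathbf{0} \}$.
\end{lemma}
\begin{proof}
Let $\bU = [\be, \bY, \bX \bw] \in \mathbb{R}^{n \times r}$ and $\boldsymbol{\Gamma} = (\bU^\T \bW^{-1} \bU)^{-1}$.
Since $\bA_\eta = \bU \diag (1, \eta, \dots, \eta, \eta^2) \bU^\T$, the numbers $\eta^2 / \mu_k$ are the eigenvalues of
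\begin{align}
	\diag (\eta^2, \eta, \dots, \eta, 1) \, \boldsymbol{\Gamma}.
	\label{eq:scaled}
\end{align}
Its last diagonal entry is $\Gamma_{rr} = \min \{ \bx^\T \bW \bx : \bU^\T \bx = [0, \dots, 0, 1]^\T \}$.
The constraint means $\bx = \bX \bv$ with $\bw^\T \bv = 1$, and hence
\begin{align}
	1 / \Gamma_{rr} = \bw^\T (\bX^\T \bW \bX)^{-1} \bw.
	\label{eq:Gamma}
\end{align}

Near $\eta = 0$, the matrix \eqref{eq:scaled} is analytic in $\tau$, $\eta$, and the entries of $\bX$, $\bY$, and $\bw$.
At $\eta = 0$, it has the simple eigenvalue $\Gamma_{rr} = 1/f$, and its other eigenvalues are zero.
Hence, its largest eigenvalue $\eta^2 / g$ extends analytically to $\eta = 0$ with the value $1/f$.
Similarly, the iteration matrix of $\bA_0$ has only one eigenvalue different from $1$, which equals $\det \bH = z^{2n}$.
Hence, $\delta$ extends analytically to $\eta = 0$ with the value $z^{2n}$.
Since $(1 - \nu^\ell) / (2 \ell g)$ is an analytic function of $g$ with the value $1$ at $g = 0$, we obtain \eqref{eq:limits} and the continuity.
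The uniformity follows from compactness.

Next, the matrices $\bD$ and $\bB \bD^{-1} \bB^\T$ in \eqref{eq:W} do not depend on $\tau$ and have SPD limits.
Thus, for small $\eta$, we have $\bW_0 / 2 \preceq \bW \preceq 2 \bW_0$ for all $\tau$.
The matrix \eqref{eq:scaled} is diagonally similar to a symmetric matrix, so $\eta^2 / g \geq \Gamma_{rr} \geq 1 / (2f)$ from \eqref{eq:Gamma}.
Moreover, taking $\be^\T$ as the first row of $\bR$,
\begin{align*}
	1 - \delta^\ell \geq 1 - \delta \geq \max_k \mu_k \geq \be^\T \bW^{-1} \be \geq \frac{\be^\T \bW_0^{-1} \be}{2} = \frac{1 - z^{2n}}{2 (1 + z^{2n})} \geq \frac{1 - z^{2n}}{4}.
\end{align*}
Together with $1 - \nu^\ell \leq 2 \ell g$, this gives \eqref{eq:global}.
\end{proof}

We now evaluate $f$.
The discrete cosine vectors $\by_k = \sqrt{2/n} \, [\cos (k \pi (i - \frac12) / n)]_{i=1}^n$, $k = 1, \dots, n-1$, form an orthonormal basis of $\be^\perp$.
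If $\bx \perp \be$ has the partial sums $S_i = x_1 + \cdots + x_i$, then $(\bB_0^\T \bx)_i = - (S_{i-1} + S_i)$.
Substituting $S_i = \sin (k \pi i / n)$, we find
\begin{align*}
	\bB_0^\T \by_k = - \sigma_k \sqrt{2/n} \, [\sin (k \pi (i - \tfrac12) / n)]_{i=1}^n, \qquad \sigma_k = \cot (k \pi / (2n)).
\end{align*}
These vectors are mutually orthogonal and have the norms $\sigma_k$.
Note that $\sigma_{n-k} = 1 / \sigma_k$.
We use two choices of $\bX$.
\begin{enumerate}
	\item[(a)] Let $2p < n$ and $1/\sigma_j < s_j < \sigma_j$ for $j = 1, \dots, p$.
	The $j$th column of $\bX$ is $\cos \phi_j \, \by_j + \sin \phi_j \, \by_{n-j}$, where $\phi_j \in (0, \pi/2)$ is determined by $\sigma_j^2 \cos^2 \phi_j + \sigma_j^{-2} \sin^2 \phi_j = s_j^2$.
	The columns of $\bY$ are $-\sin \phi_j \, \by_j + \cos \phi_j \, \by_{n-j}$ and the unused $\by_k$.
	Any given positive $s_1, \dots, s_p$ are allowed for large $n$.
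	\item[(b)] Let $p = n-1$, $\bX = [\by_1, \dots, \by_{n-1}]$, and $s_j = \sigma_j$.
	Then, $\bA_\eta$ has rank two.
\end{enumerate}
In both cases, $\bX^\T \bB_0 \bB_0^\T \bX = \diag (s_1^2, \dots, s_p^2)$, and $f$ equals
\begin{align}
	f_\theta(\tau) = \sum_{j=1}^p \frac{2 w_j^2 \tau}{\tau^2 + s_j^2}, \qquad \theta = (\bw, \bs).
	\label{eq:foster}
\end{align}

\subsection{Prescribed optimal parameters.}
Let $0 < t_1 \leq t_2 < t_3 \leq t_4 < \cdots < t_{2c-1} \leq t_{2c}$, and put
\begin{align*}
	T = \bigcup_{j=1}^c [t_{2j-1}, t_{2j}], \qquad q(\tau) = \prod_{i=1}^{2c} (\tau - t_i).
\end{align*}
Then, $q(\tau) \leq 0$ if and only if $\tau \in T$.
The next lemma finds a function \eqref{eq:foster} with $p = c$ that is at least $1$ exactly on $T$, and shows that this can be maintained exactly under perturbation.
Its first step is the classical Hermite--Biehler argument behind Foster's reactance theorem \cite{Foster1924}.

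\begin{lemma} \label{lm:interp}
There exists $\theta_* = (\bw, \bs) \in (0,\infty)^{2c}$ with the following property.
For every compact interval $J$ with $T \subset J \subset (0,\infty)$ and nonempty interior, and every sufficiently small closed ball $\Theta$ centered at $\theta_*$, there exists $\varepsilon > 0$ such that, if $\theta \mapsto F_\theta \in C^{2c}(J)$ is continuous and $\| F_\theta - f_\theta \|_{C^{2c}(J)} \leq \varepsilon$ on $\Theta$, then $1 - F_\theta$ is the product of $q$ and a positive function on $J$ for some $\theta \in \Theta$.
If $c = 1$ and $t_1 = t_2$, then $s_1 = t_1$.
\end{lemma}
\begin{proof}
Write $q(\tau) = P(\tau^2) - \tau Q(\tau^2)$, where $P$ and $Q$ have positive coefficients and degrees $c$ and $c-1$.
Then, $f_* = \tau Q(\tau^2) / P(\tau^2)$ satisfies $1 - f_* = q / P(\tau^2)$.
From $P(-s^2) + \mathrm{i} s Q(-s^2) = \prod_i (t_i + \mathrm{i} s)$, we have
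\begin{align*}
	f_*(\mathrm{i} s) = \mathrm{i} \tan \phi(s), \qquad \phi(s) = \sum_{i=1}^{2c} \arctan (s / t_i).
\end{align*}
On $(0,\infty)$, $\phi$ increases from $0$ to $c \pi$.
Hence, $f_*$ has the $2c$ simple poles $\pm \mathrm{i} s_j$, where $\phi(s_j) = (j - \frac12) \pi$, with the residues $w_j^2 = 1 / \phi'(s_j) > 0$.
Since $f_*$ vanishes at infinity, $f_* = f_{\theta_*}$ for $\theta_* = (\bw, \bs)$.
The last claim of the lemma follows from the equation for $s_1$.

Let $\Lambda(F) \in \mathbb{R}^{2c}$ consist of the divided differences $F[t_1, \dots, t_i]$, $i = 1, \dots, 2c$.
Then, $\Lambda(f_{\theta_*}) = \Lambda(1)$.
The derivative of $f_\theta$ at $\theta_*$ in any direction has the form
\begin{align*}
	\sum_{j=1}^c \left( \frac{\alpha_j \tau}{\tau^2 + s_j^2} + \frac{\beta_j \tau}{(\tau^2 + s_j^2)^2} \right) = \frac{\tau \tilde{Q}(\tau^2)}{P(\tau^2)^2}, \qquad \deg \tilde{Q} \leq 2c - 1.
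\end{align*}
If $\Lambda$ annihilates it, then $\tilde{Q}$ has the $2c$ zeros $t_i^2$, counted with multiplicity, and vanishes identically.
Since the $s_j$ are distinct, all $\alpha_j$ and $\beta_j$ vanish, and so does the direction because $w_j s_j \neq 0$.
Thus, $\theta \mapsto \Lambda(f_\theta)$ maps a small ball $\Theta$ homeomorphically onto a neighborhood of $\Lambda(1)$.
By Brouwer's fixed point theorem, every continuous map on $\Theta$ sufficiently close to this one also takes the value $\Lambda(1)$.

Hence, for small $\varepsilon$, we have $\Lambda(F_\theta) = \Lambda(1)$ for some $\theta \in \Theta$, and $1 - F_\theta = q(\tau) \, (1 - F_\theta)[t_1, \dots, t_{2c}, \tau]$.
The last divided difference differs from $1 / P(\tau^2)$ by at most $\| F_\theta - f_* \|_{C^{2c}(J)} / (2c)!$.
It is therefore positive on $J$ if $\Theta$ and $\varepsilon$ are small.
\end{proof}

The following theorem is the converse of Theorem~\ref{th:count}.

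\begin{theorem} \label{th:any}
Let $\Omega \subset (0,2)$ be a union of $c \geq 1$ disjoint compact intervals, which may be single points.
Then, the following hold.
\begin{enumerate}
	\item There exist an admissible matrix of nullity $c - 1$ and a number $\gamma$ such that $\Omega = \{ \omega : \nu \leq \gamma \}$.
	If $\Omega$ is finite, then it is the set of minimizers of $\nu$.
	\item For every fixed $\ell \in \mathbb{N}$, statement 1 holds with $\kappa^{(\ell)}$ in place of $\nu$.
	\item Statements 1 and 2 hold with ``rank two'' in place of ``nullity $c-1$''.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $T$ be the image of $\Omega$ in the variable $\tau$, and take $\theta_*$ from Lemma~\ref{lm:interp}.
The Cauchy--Schwarz inequality gives $2 \tau / (\tau^2 + s^2) \leq \frac12 (1 + s^{-2}) (1 - z^2)$.
Hence, there is a constant $C$ such that
\begin{align}
	f_\theta \leq C (1 - z^2) \qquad \text{for all } \tau > 0
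	\label{eq:C}
\end{align}
whenever $\theta$ is near $\theta_*$.
Choose $\zeta \in (0,1)$ such that $16 C (1 - \zeta) < 1$ and $T \subset J = \{ \tau : z^2 \leq \zeta \}$.
Then, choose $\Theta$ and $\varepsilon$ as in Lemma~\ref{lm:interp}, with \eqref{eq:C} valid on $\Theta$.

For statement 1, take $n$ so large that choice (a) with $p = c$ is possible for all $\theta \in \Theta$, and let $F_\theta = g / \eta^2$ for the resulting $\bA_\eta$.
By Lemma~\ref{lm:perturb}, $F_\theta$ satisfies the assumptions of Lemma~\ref{lm:interp} for small $\eta$.
Thus, for some $\theta$, $1 - F_\theta$ has the sign of $q$ on $J$.
Outside $J$, \eqref{eq:global} and \eqref{eq:C} give $F_\theta \leq 2 C (1 - \zeta) < 1$.
Therefore, $\{ \tau : g \geq \eta^2 \} = T$.
If $T$ is finite, then $q \geq 0$, so $g \leq \eta^2$ everywhere, with equality exactly on $T$.

For statement 2, let $F_\theta = g^{(\ell)} / \eta^2$.
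Since $z^{2 n \ell} \to 0$ in $C^{2c}(J)$ as $n \to \infty$, Lemma~\ref{lm:interp} applies if we first take $n$ large and then $\eta$ small.
We may also assume $\zeta^n \leq 1/2$.
Outside $J$, we then have
\begin{align*}
	F_\theta \leq \frac{8 C}{1 + z^2 + \cdots + z^{2n-2}} \leq \frac{8 C (1 - \zeta)}{1 - \zeta^n} < 1,
\end{align*}
and we conclude as before.

For statement 3, use choice (b).
Let $\psi_k$ be the piecewise linear hat functions on the grid $\sigma_1, \dots, \sigma_{n-1}$.
For $\theta = (\bw, \bs) \in \Theta$, use in \eqref{eq:Aeta} the vector with the entries $(\sum_j w_j^2 \psi_k(s_j))^{\frac12}$, $k = 1, \dots, n-1$, which is continuous in $\theta$.
The resulting $f$ is obtained from $f_\theta$ by interpolating each term linearly in $s_j$.
As $n \to \infty$, the mesh width of the grid tends to zero on compact subsets of $(0,\infty)$.
Hence, $f \to f_\theta$ in $C^{2c}(J)$ uniformly on $\Theta$.
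Moreover, $f$ is a convex combination of functions $f_{\theta'}$ with $\theta'$ near $\theta$, so \eqref{eq:C} holds for $f$ when $\Theta$ is small and $n$ is large.
Thus, both arguments above apply.
\end{proof}

The same construction shows that Theorem~\ref{th:location} cannot be improved.
For $n = 2$, the interval \eqref{eq:interval} is a single point, so there is nothing to show.

\begin{theorem} \label{th:sharp}
If $n \geq 3$ and $|\omega - 1| < \tan (\pi/4 - \pi/(2n))$, then $\omega$ is the unique optimal parameter of some SPD matrix of order $n$.
\end{theorem}
\begin{proof}
Apply the proof of statement 1 of Theorem~\ref{th:any} to $\Omega = \{ \omega \}$.
Here, $c = 1$ and $s_1 = (2 - \omega)/\omega \in (1/\sigma_1, \sigma_1)$.
Hence, choice (a) is possible with the given $n$ when $\Theta$ is small, and the proof imposes no other condition on $n$.
\end{proof}

\subsection{Possible convergence curves.}
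If $\bA$ is SPD, then $1/g = \max_{\bx} \bx^\T \bW \bx / \bx^\T \bA \bx$ is an upper envelope of functions $a \tau + b / \tau$ with $a, b \geq 0$.
In general, $g$ itself is a lower envelope of such functions.
We show that there is no other restriction on its shape.

\begin{theorem} \label{th:shape}
For a function $h : (0,\infty) \to (0,\infty)$, the following are equivalent.
\begin{enumerate}
	\item $\tau h(\tau)$ is a concave function of $\tau^2$.
	\item There exist admissible matrices $\bA_i$, of possibly different orders, and constants $C_i > 0$ such that $C_i \, g(\tau; \bA_i) \to h(\tau)$ locally uniformly as $i \to \infty$.
\end{enumerate}
In this case, the matrices can be chosen so that also $C_i \, g^{(\ell)}(\tau; \bA_i) \to h(\tau)$ locally uniformly for every $\ell$.
\end{theorem}
\begin{proof}
Let $\bA$ be admissible with $\bD = \bI$, and let $\bB \bB^\T = \sum_k \lambda_k \bu_k \bu_k^\T$ be an eigendecomposition.
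Then,
\begin{align}
	\tau g(\tau) = \min_{\| \bv \|_2 = 1} \sum_{k=1}^n (\bv^\T \bR \bu_k)^2 \frac{2 \tau^2}{\tau^2 + \lambda_k}
	\label{eq:concave}
\end{align}
is a minimum of concave functions of $\tau^2$.
Since scaling and limits preserve concavity, statement 2 implies statement 1.

Conversely, assume statement 1, and fix a compact interval $J \subset (0,\infty)$.
A supporting line of a positive concave function on $(0,\infty)$ has nonnegative coefficients.
Hence, $h$ is approximated on $J$, to any accuracy, by the minimum of finitely many functions $a \tau + b / \tau$ with $a, b > 0$.
Each of them is the uniform limit on $J$, as $S \to \infty$, of \eqref{eq:foster} with $p = 2$, $\bs = (S, 1/S)$, $2 w_1^2 = a S^2$, and $2 w_2^2 = b$.

Fix a large $S$ and then a large $n$.
Form the corresponding matrices $\bA_\eta$ by choice (a) with a common $\eta$, and take their direct sum.
Its functions $g$ and $\delta$ are the minima of those of the blocks.
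By Lemma~\ref{lm:perturb}, for all sufficiently small $\eta$, $g / \eta^2$ is as close to $h$ on $J$ as we wish, and $g$ and $\delta$ are as small on $J$ as we wish.
Exhausting $(0,\infty)$ by intervals $J$ gives statement 2.
The last claim follows since $g^{(\ell)} / g \to 1$ as $g, \delta \to 0$.
\end{proof}

\subsection{Parameter tuning.}
A local search for $\omega$ can fail by an arbitrary factor as soon as $d = 1$.
Indeed, let $\beta > 1$, and take $p = 2$, $\bs = (S, 1)$, $w_1^2 = \beta S$, and $w_2 = 1$ in \eqref{eq:foster}.
For large $S$, this function has a strict local maximum near $\tau = 1$ with a value near $1$, whereas its value at $\tau = S$ exceeds $\beta$.
Apply Lemma~\ref{lm:perturb} with choice (a), large $n$, and small $\eta$.
We obtain a matrix of nullity one for which $1 - \nu$ and $1 / \kappa^{(\ell)}$ have local maxima near $\omega = 1$ that are smaller than their best values by a factor of about $\beta$ or more.

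On the other hand, a small set of trial values works for all matrices of a given order.

\begin{theorem} \label{th:grid}
Let $n \geq 3$, $\beta > 1$, and $\sigma_1 = \cot (\pi/(2n))$.
For every admissible matrix of order $n$, one of the trial values $\tau_i = \beta^{2i-1} / \sigma_1$, $i = 1, \dots, \lceil \log \sigma_1 / \log \beta \rceil$, satisfies $1 - \nu(\tau_i) \geq \beta^{-1} \max_\tau (1 - \nu(\tau))$.
Conversely, every fixed set of trial values with this property has at least $\log \sigma_1 / \arcosh \beta$ elements.
\end{theorem}
\begin{proof}
From \eqref{eq:concave}, $\tau g$ is nondecreasing and $g / \tau$ is nonincreasing.
By Theorem~\ref{th:location}, a maximizer of $g$ is within a factor $\beta$ of some $\tau_i$.
Hence, $g(\tau_i) \geq \beta^{-1} \max g$, and the first claim follows from $1 - \nu = 2g / (1+g)$.

If a set has fewer than $\log \sigma_1 / \arcosh \beta$ elements, then some $s \in (1/\sigma_1, \sigma_1)$ satisfies $|\log (\tau / s)| > \arcosh \beta$ for all its elements $\tau$.
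Choice (a) with $p = 1$ and $s_1 = s$ gives $f(\tau) / f(s) = 1 / \cosh \log (\tau / s) < 1 / \beta$ at these elements.
By Lemma~\ref{lm:perturb}, the property fails for $\bA_\eta$ with small $\eta$.
\end{proof}

\section{Application to least squares problems.} \label{sec:LS}
Consider the problem $\min_{\boldsymbol{x}} \| \boldsymbol{b} - A \boldsymbol{x} \|_2$, where $A \in \mathbb{R}^{m \times n}$, $n \geq 2$, has no zero columns.
The NR-SSOR inner iterations \cite{BjorckElfving1979, MorikuniHayami2013} perform SSOR for $\bA = A^\T \! A$ without forming this matrix.
They are used with CGLS, LSQR, and LSMR \cite{Morikuni2015}, and with GMRES-type methods \cite{SugiharaHayami2025}.

\begin{theorem} \label{th:NR}
If $A$ has rank $r$, then NR-SSOR has at most $n - r + 1$ optimal parameters, and they satisfy \eqref{eq:interval}.
Every set of $c \geq 1$ points in $(0,2)$ is the set of optimal parameters for some $A$ with $n - r + 1 = c$, and also for some $A$ with two rows.
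\end{theorem}
\begin{proof}
The matrix $A^\T \! A$ is admissible, and every admissible matrix of rank $r$ is of this form with $m = r$.
Hence, Theorems~\ref{th:location}, \ref{th:count}, and \ref{th:any} apply.
\end{proof}

\begin{remark} \label{rem:example}
Denote the columns of $A$ by $\boldsymbol{a}_j$.
A forward sweep multiplies the residual by the product $E$ of the matrices $I - \omega \boldsymbol{a}_j \boldsymbol{a}_j^\T / \| \boldsymbol{a}_j \|_2^2$, and a backward sweep multiplies it by $E^\T$ \cite{BjorckElfving1979}.
Hence, $\sqrt{\nu}$ is the $2$-norm of $E$ on the range of $A$.
For the matrix \eqref{eq:example} and $y = (1 - \omega)^2$, we have
\begin{gather*}
	E = \frac12 \begin{bmatrix} y (1+y) & y - 1 \\ y^2 (y-1) & y (1+y) \end{bmatrix}, \\
	4 \sqrt{\nu} = (1-y)(1+y^2) + (1+y) \sqrt{4 y^2 + (1-y)^4} = 2 - 2y + O(y^2).
\end{gather*}
Thus, $\omega = 1$ is a strict local maximizer of $\nu$, and the optimal parameters come in pairs $\omega$, $2 - \omega$.
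For instance, $\nu = 1/4$ at $\omega = 1$, whereas $\nu < 0.19$ at both $\omega = 1/2$ and $\omega = 3/2$.
\end{remark}

A matrix \eqref{eq:Aeta} has few distinct clusters of preconditioned eigenvalues, so its condition number need not reflect the speed of CG.
We now show that the curves of Theorem~\ref{th:shape} also occur for the number of iterations itself.
Fix $\ell \in \mathbb{N}$ and a tolerance $\epsilon \in (0,1)$.
Let $k(\tau)$ be the smallest $k$ such that CGLS preconditioned by $\ell$ steps of NR-SSOR achieves $\| A (\boldsymbol{x}_k - \boldsymbol{x}_*) \|_2 \leq \epsilon \| A (\boldsymbol{x}_0 - \boldsymbol{x}_*) \|_2$ in exact arithmetic for all $\boldsymbol{b}$ and $\boldsymbol{x}_0$, where $\boldsymbol{x}_*$ is a least squares solution.

\begin{theorem} \label{th:CGLS}
Let $h$ satisfy statement 1 of Theorem~\ref{th:shape}, let $J \subset (0,\infty)$ be a compact interval, and let $\xi > 0$.
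Then, there exist a matrix $A$ and a constant $C > 0$ such that $| C k(\tau) \sqrt{h(\tau)} - 1 | \leq \xi$ for all $\tau \in J$.
\end{theorem}
\begin{proof}
We write $u \approx v$ if the successive choices below make $u/v$ as close to $1$ as we wish, uniformly on $J$.
By Greenbaum's theorem \cite{Greenbaum1979}, the worst-case error reduction in $k$ steps equals $\min_P \max_\lambda |P(\lambda)|$.
Here, $P$ ranges over the polynomials of degree at most $k$ with $P(0) = 1$, and $\lambda$ ranges over the positive eigenvalues of $\bI - \bH^\ell$.
We add diagonal blocks so that these eigenvalues fill an interval.

The proof of Theorem~\ref{th:shape} gives direct sums, again denoted by $\bA_\eta$, and $\eta_1 > 0$ such that $1 - \nu(\bA_\eta)^\ell \approx 2 \ell \eta^2 h$ for all $\eta \leq \eta_1$.
Let $\bK_a = a \bI + (1-a) \be \be^\T$ have order $n'$.
As $a \to 0$, we have $\delta(\bK_a) \to z^{2n'}$ and $\nu(\bK_a) \to 1$ uniformly on $J$.
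Choose $n'$ large and then $a_0 > 0$ small, so that $\beta = 1 - \delta(\bK_{a_0})^\ell \approx 1$ and $\nu(\bK_{a_0}) \geq \nu(\bA_{\eta_1})$ on $J$.
Finally, choose $\eta_0 < \eta_1$ small, and put $\alpha = 1 - \nu(\bA_{\eta_0})^\ell$.

Consider the positive eigenvalues of $\bI - \bH^\ell$ for all the matrices $\bA_\eta$, $\eta_0 \leq \eta \leq \eta_1$, and $\bK_a$, $a_0 \leq a \leq 1$.
The functions $\nu$ and $\delta$ are continuous along both families, and $\nu(\bK_1) = \delta(\bK_1)$.
Hence, for each $\tau \in J$, these eigenvalues cover $[\alpha, \beta]$.
Since $\eta_0$ is small, they are contained in $[\alpha', 1]$ with $\alpha' \approx \alpha$.
Let $A^\T \! A$ be the direct sum of the members of the two families on a fine finite grid of $\eta$ and $a$.
By uniform continuity, its preconditioned eigenvalues are as dense in $[\alpha, \beta]$ as we wish, for all $\tau \in J$.

The Chebyshev polynomial for $[\alpha', 1]$ gives an upper bound of $k(\tau)$ that is independent of the grid.
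By Markov's inequality, a polynomial of at most that degree which is bounded by $\epsilon$ at the eigenvalues is bounded by some $\epsilon' \approx \epsilon$ on $[\alpha, \beta]$.
Therefore, the extremal property of the Chebyshev polynomials gives
\begin{align*}
	\frac{\arcosh (1/\epsilon')}{\arcosh [(\beta + \alpha) / (\beta - \alpha)]} \leq k(\tau) \leq \frac{\arcosh (1/\epsilon)}{\arcosh [(1 + \alpha') / (1 - \alpha')]} + 1.
\end{align*}
Since $\alpha \approx 2 \ell \eta_0^2 h$ is small, both sides are $\approx \frac12 \arcosh (1/\epsilon) \, (2 \ell \eta_0^2 h)^{-\frac12}$.
\end{proof}

\section{Application to minimum-norm solution problems.} \label{sec:minnorm}
Consider finding the minimum-norm solution of a consistent system $A \boldsymbol{x} = \boldsymbol{b}$, where $A \in \mathbb{R}^{m \times n}$, $m \geq 2$, has no zero rows.
The NE-SSOR inner iterations for CGNE and MRNE \cite{MorikuniHayami2015} perform SSOR for $\bA = A A^\T$, and coincide with the relaxed symmetric Kaczmarz method \cite{BjorckElfving1979}.
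Applying Theorem~\ref{th:NR} to $A^\T$, we obtain the following.

\begin{theorem} \label{th:NE}
If $A$ has rank $r$, then NE-SSOR has at most $m - r + 1$ optimal parameters, and they satisfy $|\omega - 1| \leq \tan (\pi/4 - \pi/(2m))$.
Every set of $c \geq 1$ points in $(0,2)$ is the set of optimal parameters for some $A$ with $m - r + 1 = c$, and also for some system with two unknowns.
\end{theorem}

\begin{remark}
The relevant nullity here is the number of redundant equations.
Thus, for one matrix of full column rank, NR-SSOR has a unique optimal parameter, while NE-SSOR may have any prescribed finite number of them.
\end{remark}

\section{Conclusions.} \label{sec:conc}
We determined the possible sets of optimal SSOR parameters for SPSD matrices with positive diagonal entries.
For nullity at most $d$, they are exactly the nonempty sets of at most $d+1$ points in $(0,2)$, and for order $n$ they lie in the sharp interval \eqref{eq:interval}.
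We also characterized the limiting shapes of the convergence curves, and showed that they occur for the preconditioned condition number and for worst-case CGLS iteration counts.
Consequently, a local search for the parameter can fail for rank-deficient problems, whereas $O(\log n)$ fixed trial values always contain one for which $1 - \nu$ is within a constant factor of its maximum.
The bound $d+1$ and the interval \eqref{eq:interval} concern the global minimizers of $\nu$.
We have not obtained an upper bound for the number of minimizers of $\kappa^{(\ell)}$ in the singular case.

\end{document}
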